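# A Short Proof of the Lu–Qu Rate for Sieve State Price Density Estimation under a Growing Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lu and Qu (2021) derive a pointwise convergence rate for a constrained and penalized Hermite sieve estimator of the state price density. This note gives a short, self-contained proof that treats both of their penalties at once. It also improves the rate by a factor $J^{1/4}$, where $J$ is the truncation order. The proof requires uniformly bounded error variances and a lower bound on the amount of regularization, for which $J^{3/2}/\alpha\to0$ suffices, $\alpha$ being the penalty parameter. Neither requirement is printed in the original theorem, but its proof uses the first and a stronger form of the second. Every case established by that proof is therefore covered. Without the lower bound, we obtain the original rate for the constrained estimator in $L^2$, but not pointwise.

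**Keywords:** state price density, sieve estimation, Hermite functions, Tikhonov regularization.
**JEL codes:** C14, G13.

## 1 Introduction

European option prices are integrals of known payoffs against the state price density (SPD), so recovering the SPD is a linear inverse problem. Lu and Qu (2021, henceforth LQ) solve it by regressing call and put prices on the payoff integrals of $J+1$ Hermite functions, with a quadratic penalty and a lower bound on the fitted density. Their Theorem 1 states that, at each $x$,

$$
\hat f(x)-f(x)=O_p\left(\left(\frac{\alpha}{n}\right)^{1/4}J^{1/2+\nu}+\sqrt{\frac J\alpha}\right), \tag{1}
$$

where $n$ is the number of options and $\nu$ measures ill-posedness.

This note proves (1), with a factor $J^{1/4}$ to spare, under conditions weaker than those used in LQ's proof. Two of these conditions are missing from the printed theorem. The error variances must be uniformly bounded, and the regularization must not be too weak; $J^{3/2}/\alpha\to0$ is enough. Section 3.2 shows where the original argument uses them. It also identifies the tuning sequences for which neither argument proves (1).

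The proof is shorter for three reasons. (a) One envelope dominates every payoff. A single integral then controls the approximation error, with no termwise integration and no separate treatment of calls, puts, or the two tails. (b) The two penalties satisfy the same elementary inequalities, which replace LQ's four maximizations over eigenvalues. (c) We do not show that the constraint is slack. We compare the estimator with one feasible point, the true coefficient vector plus the propagated noise. The constraint may bind, and the bias need not vanish.

The tools are classical. Constrained penalized least squares is treated as a projection of its unconstrained counterpart in Neubauer (1988) and in Mammen, Marron, Turlach, and Wand (2001). Our bias bound is the usual estimate under a source condition (Engl, Hanke, and Neubauer, 1996). Comparing the criterion with its value at the truth is also standard (see Andreev et al., 2014, Lemma 7); we shift the comparison point by the noise. The factor $J^{1/4}$ comes from a known bound on the Hermite Christoffel function (see Nevai, 1986), which we prove using Agmon's inequality.

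In related work, Qu and Zhang (2025) extend the Gauss–Hermite approach to American options. Marinelli and d'Addona (2023) and Marinelli (2026) study Hermite approximations of option prices. We know of no earlier proof of (1) other than LQ's.

Section 2 defines the estimator, Section 3 states and discusses the results, and Section 4 concludes. Appendix A contains the complete proof for the estimator that LQ's proof analyzes. Appendix B contains extensions beyond that proof.

## 2 The estimator

Let $f$ be the SPD of the standardized log return. The spot price $S>0$ and the scale $s>0$ (LQ's $\sigma\sqrt\tau$) are fixed. We observe standardized strikes $z_i$ and prices

$$
y_i=\int g_i(x)f(x)\,dx+\varepsilon_i,\qquad
g_i(x)=\begin{cases}S(e^{sx}-e^{sz_i})^+,& 1\le i\le n_c,\\ S(e^{sz_i}-e^{sx})^+,& n_c<i\le n.\end{cases}
$$

With $H_j$ the Hermite polynomials, the functions $h_j(x)=(2^jj!\sqrt\pi)^{-1/2}H_j(x)e^{-x^2/2}$ form an orthonormal basis of $L^2(\mathbb R)$. Write

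$$
h=(h_0,\dots,h_J)',\qquad \beta_j=\int fh_j,\qquad \beta=(\beta_0,\dots,\beta_J)',\qquad f_J=h'\beta .
$$

STEP 1. Form the matrix $X$ whose $i$th row is $\int_{I_n}g_i(x)h(x)'dx$.

STEP 2. Set $\hat f=h'\hat\beta$, where $\hat\beta$ minimizes

$$
\|y-Xb\|^2+b'Q_\alpha b\quad\text{over}\quad \mathcal H_J=\Big\{b\in\mathbb R^{J+1}:\ \inf_{x}h(x)'b\ge\eta\Big\}. \tag{2}
$$

The minimizer over all of $\mathbb R^{J+1}$ is denoted by $\hat\beta^*$.

LQ implement and analyze Step 1 with a range of the form $I_n=[-c_1\log n,\,c_2\log n]$, for constants $c_1,c_2>0$. Their display (15) has $I_n=\mathbb R$. We allow either range.

Let $n^{-1}X'X=V\operatorname{diag}(\lambda_k)V'$ with $V$ orthogonal, and let $\lambda_{\min}=\min_k\lambda_k$. The penalty is either the ridge penalty or that of Fuhry and Reichel (2012):

$$
Q_\alpha=\alpha I\qquad\text{or}\qquad Q_\alpha=V\operatorname{diag}\big((\alpha-n\lambda_k)^+\big)V'. \tag{3}
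$$

## 3 Properties of the estimator

### 3.1 Asymptotic properties

The assumptions concern, in turn, the density, the data, and the tuning parameters.

**Assumption 1** *The density $f$ is continuous, and (i) $f(x)=O(e^{-a|x|^\kappa})$ as $|x|\to\infty$ for some $a>0$ and $\kappa>1$; (ii) $\beta_j=O(e^{-pj^r})$ for some $p,r>0$.*

**Assumption 2** *(i) The pairs $(z_i,\varepsilon_i)$ are independent; (ii) $\varepsilon_i$ is independent of $z_i$, with $E\varepsilon_i=0$ and $E\varepsilon_i^2\le\bar\sigma^2$ for a constant $\bar\sigma$; (iii) $\bar z=\max(0,z_{n_c+1},\dots,z_n)=O_p(\log n)$.*

**Assumption 3** *The sequences $J$ and $\alpha>0$ are nonrandom, and (i) $\log n/J^r+J/n^{1/5}\to0$; (ii) $\gamma=[\beta'(n^{-1}X'X)^{-1/2}\beta]^{1/2}=O_p(J^\nu)$, where $\gamma=\infty$ if $X'X$ is singular; (iii) $\alpha/n\to0$; (iv) $\eta<0$ is fixed.*

These are LQ's Assumptions 3–5, with the variance bound made uniform. Continuity of $f$ follows from their Assumption 1. Their Assumption 2, on the spacing of the strikes, is not needed. Define

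$$
\Lambda=\max(\alpha,n\lambda_{\min}),\qquad \delta_n=\left(\frac\alpha n\right)^{1/4}J^{\nu}+\frac1{\sqrt\alpha}.
$$

**Theorem 1** *Suppose Assumptions 1–3 hold. For either penalty, either range $I_n$, and every $x\in\mathbb R$:*

*(a) $h(x)'\hat\beta^*-f(x)=O_p(J^{1/4}\delta_n)$.*

*(b) If $J^{3/2}/\Lambda\to^p0$, then $\hat f(x)-f(x)=O_p(J^{1/4}\delta_n)$.*

The rate in (1) equals $J^{1/2}\delta_n$, so part (b) implies (1). As in LQ, the first term of the rate comes from regularization. Their bias is $B(x)=-E[h(x)'(X'X+Q_\alpha)^{-1}Q_\alpha\beta]$. By (A.2) and (A.4) below, the variable inside this expectation is at most $(2J+1)^{1/4}(\alpha/n)^{1/4}\gamma$ in absolute value.

The next result shows what is available when the condition in part (b) fails.

**Proposition 1** *Suppose Assumptions 1–3 hold. For either penalty and either range $I_n$:*

*(a) If $E\varepsilon_i^4\le\mu_4$ for a constant $\mu_4$, then $J/\Lambda\to^p0$ suffices in Theorem 1(b). In particular, with bounded fourth moments, (1) holds whenever its rate tends to zero.*

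*(b) With no further condition, $\|\hat f-f\|_2=O_p(\delta_n+\sqrt{J/\alpha})$ and $\|\hat f-f\|_\infty=O_p(J^{1/4}\delta_n+J^{3/4}/\sqrt\alpha)$.*

### 3.2 Discussion

Four points, labeled (I1) to (I4), relate these results to the original theorem.

(I1) LQ's Assumption 4 asks only that each variance $\sigma_i^2$ be finite. The proof of their Lemma A.3 treats $\max_i\sigma_i^2$ as bounded. Assumption 2(ii) makes this explicit.

(I2) The last paragraph of LQ's proof deduces that the constraint is asymptotically slack from a uniform bound on $h'\hat\beta^*-f$. By their Lemma A.3 and display (A.20), this bound is $O_p(J/\sqrt\Lambda+(\alpha/n)^{1/4}J^{1/2+\nu})$; the square root is omitted in that paragraph. The deduction needs the bound to vanish, that is,

$$
J^2/\Lambda\to^p0\qquad\text{and}\qquad(\alpha/n)^{1/4}J^{1/2+\nu}\to0. \tag{4}
$$

Neither condition is among the printed assumptions. Theorem 1(b) weakens the first and drops the second. Without (4), LQ's argument bounds only the unconstrained estimator, which Theorem 1(a) covers.

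(I3) The weaker condition matters for the orders that LQ recommend, $J\asymp(n/\log n)^{1/5}$ and $\alpha\asymp n^{1/3}$. For these, $J^{3/2}/\alpha\to0$ although $J^2/\alpha\to\infty$. Theorem 1(b) also covers their theoretical illustration, in which $J$ is a power of $\log n$ and $\alpha$ is a power of $n$.

(I4) Read literally, LQ's theorem asserts (1) for arbitrarily small $\alpha$. When neither Theorem 1(b) nor Proposition 1(a) applies, we do not prove this pointwise assertion, and neither does the original argument. We do not know whether it is true there. Proposition 1(b) gives the rate (1) in $L^2$ in those cases, and gives it uniformly with an extra factor $J^{1/4}$ in the second term.

## 4 Conclusion

With bounded error variances and $J^{3/2}/\Lambda\to^p0$, the rate of LQ's estimator follows from one approximation bound, one bound on the regularization bias, and one comparison with a feasible point. The argument covers every case established by the original proof and sharpens the rate by $J^{1/4}$. Whether (1) holds for the constrained estimator under arbitrarily weak regularization remains open.

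## Appendix A

In this appendix, $I_n=[-c_1\log n,c_2\log n]$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, a dot denotes differentiation in $x$, and $E_z$ denotes expectation given the strikes. Put $M=(2J+1)^{1/4}$. A nonrandom sequence is called *negligible* if it is $O(n^{-K})$ for every $K$.

**Lemma A.1** *For every $J\ge0$ and $x\in\mathbb R$, $\|h(x)\|\le M$.*

**Proof of Lemma A.1.** Let $\phi=h'b$. The Hermite equation $-\ddot h_j+x^2h_j=(2j+1)h_j$ and integration by parts give $\int(\dot\phi^2+x^2\phi^2)=\sum_j(2j+1)b_j^2$. Hence $\|\dot\phi\|_2\le M^2\|b\|$, and

$$
\phi(x)^2=\int_{-\infty}^x\phi\dot\phi-\int_x^\infty\phi\dot\phi\le\|\phi\|_2\|\dot\phi\|_2\le M^2\|b\|^2 .
$$

Take $b=h(x)$. ■

**Lemma A.2** *Under Assumptions 1–3, $\|f-f_J\|_\infty$ is negligible, and $\rho=y-\varepsilon-X\beta$ satisfies $\|\rho\|=o_p(1)$.*

**Proof of Lemma A.2.** By Lemma A.1 and Assumption 1(ii), $\sum_{j>J}|\beta_j|\,\|h_j\|_\infty=O(e^{-pJ^r/2})$, which is negligible because $J^r/\log n\to\infty$. The Hermite series thus converges uniformly. Its sum is $f$, since $f$ is continuous and is the $L^2$ limit of the series. This proves the first claim.

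Every payoff satisfies $0\le g_i(x)\le Se^{s\bar z}e^{s|x|}$, and $\rho_i=\int g_i\,(f-1_{I_n}f_J)$. Therefore

$$
\|\rho\|\le\sqrt n\,Se^{s\bar z}\left(\int_{\mathbb R\setminus I_n}e^{s|x|}f(x)\,dx+\|f-f_J\|_\infty\int_{I_n}e^{s|x|}dx\right). \tag{A.1}
$$

The first integral is negligible because its integrand is $O(e^{-K|x|})$ for every $K$. The second is at most a power of $n$. So the expression in parentheses is negligible. By Assumption 2(iii), $\limsup_n\Pr(e^{s\bar z}>n^K)\to0$ as $K\to\infty$, and the second claim follows. ■

**Proof of Theorem 1.** Let $A=X'X+Q_\alpha$ and $\|b\|_A=\|A^{1/2}b\|$. Both penalties in (3) have the form $V\operatorname{diag}(q_k)V'$ with

$$
0\le q_k\le\alpha\le n\lambda_k+q_k .
$$

Thus $A\succeq X'X$ and $A\succeq\Lambda I\succeq\alpha I$. Together with Lemma A.1, this gives, for all $x$ and $b$,

$$
\|A^{-1/2}X'\|\le1,\qquad\|A^{-1/2}h(x)\|\le M\Lambda^{-1/2},\qquad|h(x)'b|\le M\Lambda^{-1/2}\|b\|_A. \tag{A.2}
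$$

Substituting $y=X\beta+\rho+\varepsilon$ into $\hat\beta^*=A^{-1}X'y$ yields

$$
\hat\beta^*=\beta+u+v,\qquad u=A^{-1}X'\varepsilon,\qquad v=A^{-1}(X'\rho-Q_\alpha\beta).
$$

*The noise.* Since $E_z\varepsilon\varepsilon'\preceq\bar\sigma^2I$, (A.2) implies

$$
E_z\big(h(x)'u\big)^2\le\bar\sigma^2M^2/\alpha,\qquad E_z\|u\|_A^2=E_z\|A^{-1/2}X'\varepsilon\|^2\le\bar\sigma^2(J+1). \tag{A.3}
$$

*The bias.* Let $\theta=V'\beta$. Because $n\lambda_k+q_k\ge\sqrt{n\lambda_kq_k}$ and $q_k\le\alpha$,

$$
\|A^{-1/2}Q_\alpha\beta\|^2=\sum_k\frac{q_k^2\theta_k^2}{n\lambda_k+q_k}\le\alpha^{3/2}\sum_k\frac{\theta_k^2}{\sqrt{n\lambda_k}}=\alpha\left(\frac\alpha n\right)^{1/2}\gamma^2. \tag{A.4}
$$

Hence $\|v\|_A\le\|\rho\|+\|A^{-1/2}Q_\alpha\beta\|=O_p(\sqrt\alpha\,\delta_n)$. Also, $\|f-f_J\|_\infty=O(\alpha^{-1/2})$ because $\alpha/n\to0$. It follows that

$$
|h(x)'\hat\beta^*-f(x)|\le\|f-f_J\|_\infty+|h(x)'u|+M\alpha^{-1/2}\|v\|_A=O_p(J^{1/4}\delta_n),
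$$

which is part (a).

*The constraint.* The criterion in (2) equals $\|b-\hat\beta^*\|_A^2$ plus a term free of $b$. Therefore

$$
\|\hat\beta-\hat\beta^*\|_A\le\|b-\hat\beta^*\|_A\qquad\text{for every }b\in\mathcal H_J. \tag{A.5}
$$

By (A.2), (A.3), and the condition in part (b),

$$
\|h'u\|_\infty\le M\Lambda^{-1/2}\|u\|_A=(J^{3/2}/\Lambda)^{1/2}O_p(1)=o_p(1). \tag{A.6}
$$

So $h'(\beta+u)$ converges uniformly in probability to $f$. Since $f\ge0>\eta$, the point $\beta+u$ lies in $\mathcal H_J$ with probability tending to one. On that event, (A.5) gives $\|\hat\beta-\hat\beta^*\|_A\le\|v\|_A$, and hence

$$
|\hat f(x)-h(x)'\hat\beta^*|\le M\alpha^{-1/2}\|v\|_A=O_p(J^{1/4}\delta_n).
$$

Part (b) now follows from part (a). ■

## Appendix B

Nothing in this appendix is used above. We first prove Proposition 1 for the truncated range, and then extend both results to $I_n=\mathbb R$.

**Proof of Proposition 1.** (a) The condition in Theorem 1(b) was used only in (A.6). It therefore suffices to show that $Z=h'u$ satisfies $\|Z\|_\infty=o_p(1)$.

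We have $Z(x)=(XA^{-1}h(x))'\varepsilon$ with $\|XA^{-1}\|\le\Lambda^{-1/2}$. By independence, $E_z(c'\varepsilon)^4\le3\mu_4\|c\|^4$ for any vector $c$ determined by the strikes. Integrating the derivative of $Z^4$ on both sides of $x$ gives $\|Z\|_\infty^4\le2\int|Z|^3|\dot Z|$. Hölder's inequality then yields

$$
E_z\|Z\|_\infty^4\le\frac{6\mu_4}{\Lambda^2}\int\|h(x)\|^3\|\dot h(x)\|\,dx\le\frac{6\mu_4(2J+1)(J+1)}{\Lambda^2}\to^p0 .
$$

The second inequality uses Cauchy–Schwarz with $\|h(x)\|^2\le M^2$, $\int\|h\|^2=J+1$, and $\int\|\dot h\|^2\le M^4(J+1)$. The conditional Markov inequality completes the proof.

(b) By Lemma A.2, $\beta\in\mathcal H_J$ for large $n$. Taking $b=\beta$ in (A.5) gives

$$
\|\hat\beta-\beta\|\le\alpha^{-1/2}\|\hat\beta-\beta\|_A\le2\alpha^{-1/2}\|u+v\|_A=O_p\big(\sqrt{J/\alpha}+\delta_n\big).
$$

Both $\|f-f_J\|_2\le\sum_{j>J}|\beta_j|$ and $\|f-f_J\|_\infty$ are negligible. The two bounds follow from orthonormality and Lemma A.1, respectively. ■

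When $I_n=\mathbb R$, the last integral in (A.1) is infinite. We then replace $f_J$ by an approximation whose tails are controlled.

**Lemma B.1** *Under Assumptions 1 and 3(i), there are nonrandom $\bar\beta\in\mathbb R^{J+1}$ such that $\int e^{s|x|}|f-h'\bar\beta|\,dx$ is negligible.*

**Proof of Lemma B.1.** Mehler's formula (Thangavelu, 1993, Section 1.1) gives, for $0<t<1$,

$$
\sum_{j\ge0}t^jh_j(x)^2=[\pi(1-t^2)]^{-1/2}\exp\left(-\frac{1-t}{1+t}x^2\right).
$$

Setting $t=1/4$, we obtain

$$
\sum_{j\le N}h_j(x)^2\le4^Ne^{-x^2/2}\qquad\text{for all }N\ge0. \tag{B.1}
$$

If $r>1$, take $\bar\beta=\beta$. By (B.1), the integral is $O(\sum_{j>J}2^je^{-pj^r})=O(e^{-pJ^r/2})$, which is negligible.

If $r\le1$, let $N=\lfloor J/2\rfloor$, so that $N/\log n\to\infty$. Let $\xi$ be standard normal, put $\chi(x)=\Pr(|x+8\xi|\le2\log n)$, and let $P$ be the Taylor polynomial of $\chi$ at zero of degree $N$. The function $Pf_N$ is $e^{-x^2/2}$ times a polynomial of degree at most $J$, so it equals $h'\bar\beta$ for some $\bar\beta$. Moreover,

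$$
|f-Pf_N|\le(1-\chi)f+\chi\,\|f-f_N\|_\infty+|\chi-P|\,|f_N| .
$$

We show that each term has a negligible integral against $e^{s|x|}$.

For the first term, $1-\chi(x)\le\Pr(8|\xi|>\log n)$ when $|x|\le\log n$, and this probability is negligible. The integral over $|x|>\log n$ is negligible as in (A.1).

For the second term, $\|f-f_N\|_\infty$ is negligible as in Lemma A.2, while $\int e^{s|x|}\chi\le4n^{2s}(\log n)\,Ee^{8s|\xi|}$.

For the third term, differentiating the normal density gives $\|\chi^{(k)}\|_\infty\le8^{-k}E|\mathrm{He}_k(\xi)|\le8^{-k}\sqrt{k!}$, where $\mathrm{He}_k$ is the probabilists' Hermite polynomial. Taylor's theorem with $k=N+1$ then gives

$$
|\chi(x)-P(x)|\le4^{-k}\left[\frac{(x^2/4)^k}{k!}\right]^{1/2}\le4^{-N}e^{x^2/8}.
$$

By (B.1), $|f_N(x)|\le2^N\|f\|_2e^{-x^2/4}$. The third term is thus at most $2^{-N}\|f\|_2e^{-x^2/8}$, and $2^{-N}$ is negligible. ■

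**Proofs of Theorem 1 and Proposition 1 for $I_n=\mathbb R$.** Since $\beta-\bar\beta=\int h\,(f-h'\bar\beta)$ and $J=o(n)$, Lemmas A.1 and B.1 show that $\|\beta-\bar\beta\|$ is negligible. Hence so are $\|f-h'\bar\beta\|_\infty$ and $\|f-h'\bar\beta\|_2$. The payoff envelope gives

$$
\|y-\varepsilon-X\bar\beta\|\le\sqrt n\,Se^{s\bar z}\int e^{s|x|}|f-h'\bar\beta|\,dx=o_p(1).
$$

Thus Lemma A.2 holds with $\bar\beta$ in place of $\beta$. Finally, $\|A^{-1/2}Q_\alpha(\bar\beta-\beta)\|\le\sqrt\alpha\,\|\bar\beta-\beta\|=o(1)$, so the bound $\|v\|_A=O_p(\sqrt\alpha\,\delta_n)$ survives the same replacement. The remaining steps of both proofs are unchanged. ■
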